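# Three Growth Rates for the Expected Cost of Additive Probabilistic Loops with Nondeterminism and Affine Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a polynomial can follow the maximum expected cost of a nondeterministic probabilistic loop. Our loops have one linear guard and finitely many actions. Each action pays an affine function of the variables, and adds a bounded random vector that moves the guard towards exit on average.

We prove that along a ray of inputs of size $n$, the maximum expected cost is $\lambda n^2$ plus a term that is positive of order $n^{3/2}$, positive of order $n^{4/3}$, or $O(n)$. A geometric criterion determines the case, and all three cases occur. In the first two, every polynomial upper bound overestimates the cost by $\Omega(n^2)$.

For rational data, $\lambda$ is rational, deciding whether it reaches a given threshold is NP-complete, and the case is decidable. If quadratic costs are allowed, it is undecidable whether the leading coefficient equals a given rational.

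## 1 Introduction

This paper determines the asymptotic expected cost of a basic class of nondeterministic probabilistic loops. We first recall the setting and the question, and then list the results.

***Cost analysis.*** A statement **tick**$(q)$ charges the amount $q$ to the current run. A scheduler resolves the nondeterministic choices, and may use the random outcomes seen so far. Cost analysis aims to bound the expected total charge, maximized over schedulers.

***Previous approaches.*** Ngo, Carbonneaux and Hoffmann [13] derive upper bounds from potential functions. Wang, Fu, Goharshady, Chatterjee, Qin and Shi [18] allow costs that have either sign and depend on the variables. They obtain upper bounds from *polynomial upper cost supermartingales* (PUCS's) and lower bounds from *polynomial lower cost submartingales* (PLCS's).

***The question.*** For several single-loop benchmarks of [18], the quadratic upper and lower bounds differ only by a constant. Those loops have additive updates and affine expected costs per iteration, but no nondeterminism. Is the cost still close to a polynomial when a scheduler is added? If not, which growth rates can appear?

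***Our contribution.*** We consider *additive loops*. These have one linear guard and finitely many actions, each of which adds a bounded random vector with drift towards the exit (Section 2.2). Let $V(n)$ be the maximum expected cost from the input $nv$, for a fixed direction $v$.

1. For affine costs, there is a constant $\lambda$ such that $V(n)-\lambda n^2$ is positive of order $n^{3/2}$, positive of order $n^{4/3}$, or $O(n)$. We characterize each case (Theorem 6.1). In the first two, no PUCS of any degree has the correct leading term (Corollary 6.5).
2. For affine costs and rational data, $\lambda$ is a computable rational, its threshold problem is NP-complete, and the case is decidable (Theorem 7.1).
3. For quadratic costs, it is undecidable whether the leading coefficient equals a given rational, even when all updates are deterministic (Theorem 7.2).

Section 2 fixes the model, Section 3 gives an example, and Section 4 outlines the argument. Sections 5–7 contain the results. The longer proofs are in the appendices.

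## 2 Preliminaries

### 2.1 Two Classical Inequalities

***Azuma's inequality*** [19]. If $S$ is a sum of $t$ martingale differences of absolute value at most $b$, then $\mathbb P(|S|\ge y)\le 2e^{-y^2/(2tb^2)}$. Hence $\mathbb E S^2=O(t)$ and $\mathbb E S^4=O(t^2)$. We apply this to vectors coordinatewise.

***Hoffman's bound*** [9]. For a feasible finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the total violation at that point.

### 2.2 Additive Loops

An *additive loop* over variables $x\in\mathbb R^k$ has the form

$$\textbf{while } g(x)\ge g_0 \textbf{ do}\quad \text{choose } a\in\{1,\dots,m\};\quad \textbf{tick}(c_a(x));\quad x:=x+r_a\quad\textbf{od}.$$

The choice of the *action* $a$ abbreviates nested **if** $\star$ statements. We assume the following.

- (A1) $g$ is a linear form, and each $c_a$ is a polynomial.
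- (A2) Each $r_a$ is a bounded random vector with mean $\mu_a$, sampled independently at every use.
- (A3) $\nu_a:=-g(\mu_a)>0$ for every $a$.

The loop is *affine* if every $c_a$ is affine, and then $f_a$ denotes the linear part of $c_a$. Loops are affine everywhere except in Section 7.2 and Appendix D. For $w\in\mathbb R^m$, put $f_w=\sum_a w_af_a$ and $\mu_w=\sum_a w_a\mu_a$.

***Expected cost.*** Fix $v$ with $g(v)>0$, and rescale the guard so that $g(v)=1$. Let $C$ be the total cost of a run from $nv$. We write $V(n)=\sup\mathbb E C$, where the supremum is over all schedulers. In the notation of [18], $V(n)=\mathit{supval}(nv)$.

Throughout, $n$ is a sufficiently large integer. The letters $K$ and $\kappa$ denote positive constants that may change between occurrences. These constants, and those in $O(\cdot)$, depend only on the loop and on $v$.

### 2.3 Runs and Noise

Fix a scheduler. Let $T$ be the number of iterations, $a_t$ the action in iteration $t$, and $\mathcal F_t$ the history after that iteration. Let $W_t\in\mathbb N^m$ count the actions among $a_1,\dots,a_t$, and put $W=W_T$.

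Let $\xi_t$ be the $t$-th increment minus $\mu_{a_t}$, with $\xi_t=0$ for $t>T$. Then $M_t=\sum_{s\le t}\xi_s$ is a martingale with bounded differences. For $t\le T$ we have

$$x_t=nv+\mu_{W_t}+M_t,\qquad g(x_t)=n-\langle\nu,W_t\rangle+g(M_t).$$

By (A3) and Azuma's inequality, $\mathbb P(T>t)\le 2e^{-\kappa t}$ for $t\ge Kn$. So additive loops have both the bounded update property and the concentration property of [18]. It also follows that

$$\mathbb E T^4\le Kn^4,\qquad \mathbb E M_T=0,\qquad \mathbb E|M_T|^2\le Kn.\tag{1}$$

Since $g(x_T)$ is bounded,

$$\langle\nu,W\rangle=n+g(M_T)+O(1).\tag{2}$$

Define $\eta_t\in\mathbb R^m$ by $(\eta_t)_b=f_b(\xi_t-g(\xi_t)v)$, and put $H=\sum_t\eta_t$. By (1), $\mathbb EH=0$ and $\mathbb E|H|^2\le Kn$. Let $\Sigma_a$ be the covariance matrix of $\eta_t$ when action $a$ is played, and define the seminorm

$$\|w\|_a=(w^{\mathsf T}\Sigma_aw)^{1/2}.$$

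***Intuition.*** The vector $\eta_t$ records how the noise of one step changes the price of each action. We remove the component along $v$, which only changes the size of the input. Thus $\|w-w'\|_a>0$ means that the noise of $a$ can favor one of the count vectors $w,w'$ over the other.

## 3 Motivating Example

In the following loop, $\theta\ge0$ is a constant and $r$ is uniform on $\{-1,1\}$. Initially $x=i=0$ and $N=n$.

```
while N - i ≥ 1 do
  if ⋆ then       tick(x);        x := x + 1     // up
  else if ⋆ then  tick(-x);       x := x - 1     // down
  else            tick(N - θ*i);  x := x + r     // toss
  fi fi;
  i := i + 1
od
```

Going up throughout costs about $n^2/2$, and so does going down. A scheduler can instead toss $s$ times, and then move in the direction of the sum $S$ of the tosses. Its expected cost is

$$\tfrac12n^2-\tfrac12(\theta-1)s^2+(n-s)\,\mathbb E|S|+O(n),\tag{3}$$

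where $\mathbb E|S|$ has order $\sqrt s$. For $\theta=1$, the best $s$ has order $n$. For $\theta>1$, balancing $s^2$ against $n\sqrt s$ gives $s$ of order $n^{2/3}$. Example 5.6 and Theorem 6.1 show that

$$V(n)=\begin{cases}(1-\theta/2)\,n^2+O(n)&\text{if }\theta<1,\\ n^2/2+\Theta(n^{3/2})&\text{if }\theta=1,\\ n^2/2+\Theta(n^{4/3})&\text{if }\theta>1.\end{cases}$$

**Remark 3.1.** Negative costs are not needed for this behavior. Adding $(1+\theta)N$ to each tick makes all incurred costs nonnegative, and increases $V(n)$ by exactly $(1+\theta)n^2$.

## 4 Main Ideas and Novelty

### 4.1 Mathematical Foundations

Replacing every increment by its mean turns a sequence of actions into a deterministic *plan*. The best plan gives $\lambda$, and every plan has a nonnegative *loss* relative to it. Up to $O(n)$, the expected cost of a scheduler is $\lambda n^2$, minus its expected loss, plus the gain $\mathbb E\langle H,W\rangle$.

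To gain, a scheduler must produce noise while two different continuations remain available. We describe this situation by a *fork*, which is a common stem followed by two branches. Keeping both branches available for $s$ noisy steps incurs a loss that is zero, of order $s^2$, or of order $ns$. The gain is about $n\sqrt s$, and this yields the three rates.

### 4.2 Novelty

The main task is to exclude every other rate, including logarithmic factors, against schedulers that revise their plans arbitrarily often. We prove two deterministic inequalities for forks (Lemma 5.8). We apply them at every dyadic scale to two conditionally independent continuations of one run. No uniqueness or nondegeneracy assumption on optimal plans is needed.

### 4.3 Limitations

1. We treat one loop with one guard, and no tests on the variables inside its body.
2. We determine the orders $n^{3/2}$ and $n^{4/3}$, but not the constants in front of them.
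3. In the $O(n)$ case, we do not claim that a PUCS attains the coefficient $\lambda$.

## 5 Plans and Forks

### 5.1 Plans

**Definition 5.1 (Plans).** A *plan* is a finite sequence $\pi=(a_1,t_1)\cdots(a_l,t_l)$ of *phases*, where the $a_i$ are actions and the $t_i\ge0$ are durations. Its *profile* $w(\pi)\in\mathbb R^m$ lists the total duration of each action. Its *size* is $|\pi|=\langle\nu,w(\pi)\rangle$. Its *value* is $\Phi(\pi)=|\pi|\,f_{w(\pi)}(v)+\Psi(\pi)$, where

$$\Psi(\pi)=\sum_{i<j}t_it_jf_{a_j}(\mu_{a_i})+\frac12\sum_it_i^2f_{a_i}(\mu_{a_i}).$$

***Intuition.*** Start at $|\pi|v$. During a phase with action $a$, move with velocity $\mu_a$ and pay at rate $f_a(x)$. The motion ends when $g(x)=0$, and the total payment is $\Phi(\pi)$.

Splitting a phase, or inserting one of duration zero, changes neither $w$ nor $\Psi$. A plan is *standard* if its action sequence is $1,2,\dots,m$ repeated $m$ times. Every plan without a repeated action can be padded to a standard one.

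**Lemma 5.2 (Sorting).** *For every plan $\pi$ there is a plan $\tilde\pi$ with the same profile and no repeated action, such that $\Phi(\rho\tilde\pi\rho')\ge\Phi(\rho\pi\rho')$ for all plans $\rho,\rho'$.*

*Proof.* We have $\Psi(\pi\rho)=\Psi(\pi)+\Psi(\rho)+f_{w(\rho)}(\mu_{w(\pi)})$. So it suffices to preserve the profile without decreasing $\Psi$.

Suppose $a$ occurs at positions $i<j$, and keep $t_i+t_j$ fixed. The terms of $\Psi$ that are quadratic in $(t_i,t_j)$ sum to the constant $\frac12(t_i+t_j)^2f_a(\mu_a)$. Hence $\Psi$ is affine in $t_i$, and moving to one of the endpoints $t_i=0$ or $t_j=0$ does not decrease it. Delete the empty phase and repeat. ∎

By Lemma 5.2 and compactness, the maximum

$$\lambda=\max\{\Phi(\pi):|\pi|=1\}$$

exists. The *loss* of a plan is $L(\pi)=\lambda|\pi|^2-\Phi(\pi)$. It is nonnegative, because $\Phi$ is homogeneous of degree two.

**Lemma 5.3 (Perturbation).** *Fix an action sequence of length at most $2m^2$, and regard $L$ as a function of the vector of durations. If $0\le\tilde t\le2t$ coordinatewise, then $L(\tilde t)\le2L(t)+K|\tilde t-t|^2$.*

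*Proof.* Since $L$ is a quadratic form, $L(\tilde t)+L(2t-\tilde t)=2L(t)+2L(\tilde t-t)$. The vector $2t-\tilde t$ is nonnegative, so $L(2t-\tilde t)\ge0$. ∎

### 5.2 Forks

**Definition 5.4 (Forks).** A *fork* is a triple $p=(\pi,\rho,\rho')$ of standard plans with $|\pi\rho|=|\pi\rho'|=1$. We call $\pi$ its *stem* and $\rho,\rho'$ its *branches*. We put

$$\mathcal L(p)=L(\pi\rho)+L(\pi\rho'),\qquad \tau_a(p)=w_a(\pi),\qquad D_a(p)=\|w(\rho)-w(\rho')\|_a.$$

The forks form a polytope $P\subseteq\mathbb R^{3m^2}$. On it, $\mathcal L$ is quadratic and nonnegative, $\tau_a$ is linear, and $D_a$ is convex and Lipschitz.

Let $Z=\{p\in P:\mathcal L(p)=0\}$. This set contains the forks with an empty stem and two optimal branches, so it is nonempty. For $p\in Z$ and $q\in P$, put

$$G(p,q)=\langle\nabla\mathcal L(p),q-p\rangle.$$

Since $p$ minimizes $\mathcal L$ on $P$, we have $G(p,q)\ge0$. Writing $Q$ for the homogeneous quadratic part of $\mathcal L$,

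$$\mathcal L(p+\varepsilon(q-p))=\varepsilon G(p,q)+\varepsilon^2Q(q-p).\tag{4}$$

**Definition 5.5 (Types).** Relative to $v$, the loop is

- *flat* if some action $a$ and some $p\in Z$ satisfy $D_a(p)>0$ and $\tau_a(p)>0$;
- *tangent* if it is not flat, but some action $a$, some $p\in Z$ and some $q\in P$ satisfy $D_a(p)>0$, $\tau_a(q)>0$ and $G(p,q)=0$;
- *rigid* otherwise.

***Intuition.*** In a flat loop, useful noise can be produced before the branches separate, with no loss. In a tangent loop, it can be produced with no first-order loss.

**Example 5.6.** In Section 3, the only nonzero seminorm is $\|w\|_{\rm toss}=|w_{\rm up}-w_{\rm down}|$. A plan of size one that tosses for a total time $s$ satisfies

$$\Phi\le\tfrac12(1-s)^2+s-\tfrac12\theta s^2=\tfrac12+\tfrac12(1-\theta)s^2.$$

Equality holds if it tosses first and then moves in one direction. Let $p_s$ be the fork with stem $(\text{toss},s)$ and branches $(\text{up},1-s)$ and $(\text{down},1-s)$.

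- If $\theta<1$, all optimal plans have $s=1$. So $\lambda=1-\theta/2$, the function $D_{\rm toss}$ vanishes on $Z$, and the loop is rigid.
- If $\theta=1$, then $\lambda=1/2$, and $p_{1/2}$ shows that the loop is flat.
- If $\theta>1$, then $\lambda=1/2$ and all optimal plans have $s=0$, so the loop is not flat. Since $\mathcal L(p_s)=(\theta-1)s^2$, we have $G(p_0,p_1)=0$. Also $D_{\rm toss}(p_0)=2$ and $\tau_{\rm toss}(p_1)=1$, so the loop is tangent.

### 5.3 The Fork Inequalities

The next lemma is a known type of error bound for quadratic programs; see Luo and Pang [10]. Appendix A gives a short proof.

**Lemma 5.7.** *The set $Z$ is a finite union of polytopes, and $\operatorname{dist}(q,Z)^2\le K\mathcal L(q)$ for all $q\in P$.*

**Lemma 5.8 (Fork Inequalities).** *Let $\pi,\rho,\rho'$ be arbitrary plans and let $a$ be an action. Put*

$$\tau=w_a(\pi),\qquad D=\|w(\rho)-w(\rho')\|_a,\qquad \Lambda=L(\pi\rho)+L(\pi\rho')+(|\rho|-|\rho'|)^2.$$

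1. *If the loop is not flat, then $\min(\tau,D)^2\le K\Lambda$.*
2. *If the loop is rigid, then $D\min(\tau,D)\le K\Lambda$.*

*Proof.* Sort the three plans by Lemma 5.2 and pad them to standard ones. This preserves $\tau$ and $D$, and does not increase $\Lambda$. Assume $|\rho|\ge|\rho'|$. If $|\pi\rho'|=0$, then $\tau=0$ and we are done. Otherwise we may assume $|\pi\rho'|=1$, by homogeneity.

Scale down the durations of $\rho$ until its size is $|\rho'|$, and call the resulting fork $q$. The durations change by at most $K\sqrt\Lambda$, so Lemma 5.3 gives $\mathcal L(q)\le K\Lambda$. By Lemma 5.7, some $p\in Z$ has $|q-p|\le K\sqrt\Lambda$. Therefore

$$|\tau_a(p)-\tau|+|D_a(p)-D|\le K\sqrt\Lambda.\tag{5}$$

If the loop is not flat, then $\tau_a(p)=0$ or $D_a(p)=0$. This proves part 1.

For part 2, we first show that in a rigid loop

$$D_a(y)\,\tau_a(z)\le K\,G(y,z)\qquad\text{for all }y\in Z,\ z\in P.\tag{6}$$

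Write $\mathcal L(y)=y^{\mathsf T}Ay+\langle b,y\rangle+e$ with $A$ symmetric. Using $\mathcal L(y)=0$, we get

$$G(y,z)=2y^{\mathsf T}Az+\langle b,y+z\rangle+2e\qquad(y\in Z).$$

The right-hand side is affine in each argument separately.

Let the $y_i$ be the vertices of the polytopes that make up $Z$, and let the $z_j$ be the vertices of $P$. By rigidity, $G(y_i,z_j)>0$ whenever $D_a(y_i)\tau_a(z_j)>0$. So (6) holds for these finitely many pairs. For convex combinations $y=\sum\alpha_iy_i\in Z$ and $z=\sum\beta_jz_j$, it follows that

$$D_a(y)\tau_a(z)\le\sum_{i,j}\alpha_i\beta_jD_a(y_i)\tau_a(z_j)\le K\sum_{i,j}\alpha_i\beta_jG(y_i,z_j)=KG(y,z).$$

This proves (6).

By (4), $G(p,q)=\mathcal L(q)-Q(q-p)\le K\Lambda$. Since $\tau_a(q)=\tau$, inequality (6) gives $D_a(p)\tau\le K\Lambda$. If $D_a(p)\ge D/2$, then $D\tau\le K\Lambda$. Otherwise (5) gives $D^2\le K\Lambda$. ∎

## 6 Growth of the Expected Cost

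**Theorem 6.1 (Trichotomy).** *Consider an affine additive loop and a direction $v$ with $g(v)=1$. There are $\kappa,K>0$ such that, for all sufficiently large $n$,*

$$\begin{aligned}\kappa n^{3/2}&\le V(n)-\lambda n^2\le Kn^{3/2}&&\text{if the loop is flat,}\\ \kappa n^{4/3}&\le V(n)-\lambda n^2\le Kn^{4/3}&&\text{if it is tangent,}\\ -Kn&\le V(n)-\lambda n^2\le Kn&&\text{if it is rigid.}\end{aligned}$$

### 6.1 Loss and Gain

The *played plan* of a run is $\Pi=(a_1,1)\cdots(a_T,1)$. Its profile is $W$.

**Lemma 6.2 (Decomposition).** *Under every scheduler,*

$$\mathbb EC=\lambda n^2-\mathbb EL(\Pi)+\mathbb E\langle H,W\rangle+O(n).$$

*Proof.* Substituting the formula for $x_{t-1}$ into $C=\sum_{t\le T}c_{a_t}(x_{t-1})$ gives

$$C=nf_W(v)+\Psi(\Pi)+\sum_{t\le T}f_{a_t}(M_{t-1})+O(T).$$

By (2), the first two terms sum to $\Phi(\Pi)-g(M_T)f_W(v)+O(T)$. Summation by parts gives

$$\sum_{t\le T}f_{a_t}(M_{t-1})=f_W(M_T)-\sum_{t\le T}f_{W_t}(\xi_t).$$

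The vector $W_t$ is known before $\xi_t$ is sampled. So the last sum is a stopped martingale dominated by $KT^2$, and it has mean zero.

Since $f_W(M_T)-g(M_T)f_W(v)=\langle H,W\rangle$, we obtain

$$\mathbb EC=\mathbb E\Phi(\Pi)+\mathbb E\langle H,W\rangle+O(n).$$

Finally, $\Phi(\Pi)=\lambda|\Pi|^2-L(\Pi)$, and $\mathbb E|\Pi|^2=n^2+O(n)$ by (1) and (2). ∎

### 6.2 Upper and Lower Bounds

**Proposition 6.3.** *Fix a scheduler and put $\Gamma=n+\mathbb EL(\Pi)$. Then*

$$\mathbb E\langle H,W\rangle\le K\sqrt{n\Gamma}+\begin{cases}Kn\Gamma^{1/4}&\text{if the loop is not flat,}\\ Kn^{1/4}\Gamma^{3/4}&\text{if it is rigid.}\end{cases}$$

***Proof idea.*** Split the plays of each action into blocks of doubling length. At the start of a block, branch off an independent continuation of the run. Its counts are uncorrelated with the noise of the block, so only the difference between the two continuations contributes to the gain. Lemma 5.8 bounds this difference in terms of the loss. Appendix B contains the proof.

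**Proposition 6.4.** *Let $q=(\pi,\rho,\rho')$ be a fork with $|\rho|>0$ whose nonzero durations are all at least $n^{-3/8}$. Then, for every action $a$,*

$$V(n)\ge\lambda n^2-2n^2\mathcal L(q)+\kappa n^{3/2}\sqrt{\tau_a(q)}\,D_a(q)-Kn.$$

*The constants, and the threshold for $n$, do not depend on $q$.*

***Proof idea.*** Follow the stem, and then take the branch favored by the noise observed so far. Appendix C contains the proof.

*Proof of Theorem 6.1.* We begin with the upper bounds. By Lemma 6.2,

$$\mathbb EC-\lambda n^2\le\mathbb E\langle H,W\rangle-\Gamma+Kn.$$

For every loop, Cauchy–Schwarz and (1) give $\mathbb E\langle H,W\rangle\le Kn^{3/2}$. For the other two bounds, we combine Proposition 6.3 with Young's inequality. For a suitable constant $K'$, the latter gives

$$K\sqrt{n\Gamma}\le\tfrac\Gamma2+K'n,\qquad Kn\Gamma^{1/4}\le\tfrac\Gamma2+K'n^{4/3},\qquad Kn^{1/4}\Gamma^{3/4}\le\tfrac\Gamma2+K'n.$$

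For the lower bounds we apply Proposition 6.4. A fork with an empty stem and two equal optimal branches gives $V(n)\ge\lambda n^2-Kn$ for every loop. In a flat loop, the fork $p$ of Definition 5.5 gives an excess of at least $\kappa n^{3/2}$.

In a tangent loop, take $a,p,q$ as in Definition 5.5 and put $q_\varepsilon=p+\varepsilon(q-p)$. By (4), $\mathcal L(q_\varepsilon)\le K\varepsilon^2$. For small $\varepsilon$ we also have $\tau_a(q_\varepsilon)\ge\kappa\varepsilon$ and $D_a(q_\varepsilon)\ge\kappa$, and every nonzero duration of $q_\varepsilon$ is at least $\kappa\varepsilon$. Take $\varepsilon=\beta n^{-1/3}$ with $\beta>0$ fixed. For large $n$, Proposition 6.4 applies and gives

$$V(n)-\lambda n^2\ge(\kappa\sqrt\beta-K\beta^2)\,n^{4/3}-Kn.$$

The coefficient of $n^{4/3}$ is positive when $\beta$ is small. ∎

### 6.3 Consequences for Polynomial Bounds

**Corollary 6.5.** *Consider an affine additive loop that is not rigid. Every polynomial $h$ with $h(n)\ge V(n)$ for all large $n$ satisfies $h(n)-V(n)=\Omega(n^2)$. In particular, this holds for the bound given by any PUCS whose invariant contains the inputs $nv$.*

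*Proof.* The polynomial $h(n)-\lambda n^2$ is eventually at least $\kappa n^{4/3}$. So it has degree at least two and a positive leading coefficient, whereas $V(n)-\lambda n^2=O(n^{3/2})$. A PUCS gives such an upper bound by [18, Section 6.2]. ∎

**Remark 6.6.** The fractional powers require nondeterminism, randomness and variable-dependent costs together. If $m=1$, or all updates are deterministic, or all costs are constant, then every $D_a$ vanishes on $P$ and the loop is rigid.

**Remark 6.7.** Up to $O(n)$, the excess over $\lambda n^2$ is the advantage of observing the random outcomes. Suppose that a scheduler fixes its sequence of actions in advance. Let $W^\circ$ be the profile of the shortest prefix of size at least $n$. By (2), $|W-W^\circ|\le K(|M_T|+1)$, so

$$\mathbb E\langle H,W\rangle=\mathbb E\langle H,W-W^\circ\rangle\le Kn.$$

Such schedulers therefore have expected cost at most $\lambda n^2+Kn$. The scheduler of Appendix C with an empty stem is of this kind, and achieves $\lambda n^2-Kn$.

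## 7 Algorithmic Results

### 7.1 Affine Costs

**Theorem 7.1.** *Consider affine additive loops for which $g$, $v$, the costs, and the means and covariances of the $r_a$ are given by rationals.*

1. *The coefficient $\lambda$ is a computable rational of polynomial bit size.*
2. *Deciding whether $\lambda$ is at least a given rational is NP-complete.*
3. *It is decidable whether the loop is flat, tangent or rigid.*

*Proof.* By Lemma 5.2, $\lambda$ is the largest of $m!$ maxima, one for each order of the actions. Each is the maximum of a rational quadratic form over a rational simplex.

We use the standard argument for quadratic programs [16]. Choose a maximizer in a face of least possible dimension. It is a critical point on the affine hull of that face. If there were a second critical point, the form would be constant on the line through both, and this line would meet a smaller face. So the maximizer is the unique solution of a rational linear system of polynomial size. This proves part 1 and membership in NP.

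For hardness, take a graph with edge set $E$ and clique number $\omega$. Use a counter $z$, the guard $z\ge1$, and a variable $x_a$ for each vertex $a$. Initially $z=n$ and all $x_a=0$. Action $a$ pays $\sum_{b:\,ab\in E}x_b$, increments $x_a$ and decrements $z$. Then $\Phi=\sum_{ab\in E}w_aw_b$. By the Motzkin–Straus theorem [12], its maximum over the unit simplex is $\frac12(1-1/\omega)$.

Once $\lambda$ is known, the conditions in Definition 5.5 are first-order sentences over the reals with rational coefficients. These are decidable [15]. ∎

### 7.2 Costs of Higher Degree

The leading coefficient can no longer be determined exactly when the degree of the costs is raised by one.

**Theorem 7.2.** *Consider additive loops with rational data, deterministic updates and costs of degree at most two. It is undecidable whether $V(n)/n^3$ converges to $1/8$. This holds even under the promise that the limit exists.*

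***Proof idea.*** Quadratic penalties permit an action only when certain variables vanish. This lets an optimal trajectory simulate a two-counter machine. The encoding shrinks geometrically, so an infinite computation fits into bounded time. Shrinking encodings are known from time-bounded reachability in hybrid automata [5]. Here the costs alone must enforce all tests and all control flow, against arbitrarily fast switching. Appendix D contains the proof.

**Remark 7.3.** Higher degrees also produce new exponents. In Section 3, take $\theta=1$, multiply every tick by $N^{d-1}$, and then subtract $i^d$ from the tick of *toss*. Then

$$V(n)=\tfrac12n^{d+1}+\Theta\big(n^{\,d+d/(2d+1)}\big).$$

To see this, let $s$ be the expected number of tosses. Their sum $S$ has $\mathbb ES^2=s$, so the gain in the original loop is at most $n\sqrt s$. By Lemma 6.2 and Jensen's inequality, the new excess is at most $n^d\sqrt s-s^{d+1}/(d+1)+O(n^d)$. This gives the upper bound. The scheduler of (3) matches it when $s$ is a small multiple of $n^{2d/(2d+1)}$.

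## 8 Related Work

***Cost analysis for probabilistic programs.*** Our starting point is [18]. Later work treats higher moments [17], further soundness conditions for cost bounds [7], and distributions with unbounded support [14]. These works derive bounds of a prescribed form. We determine the growth of the cost itself, for a restricted class of loops.

***Single loops.*** The closest model is the succinct MDPs of Chatterjee, Fu, Goharshady and Okati [6]. They also have one linear guard and a nondeterministic choice of updates, which may be general linear maps. Their rewards are bounded and independent of the program variables, and their bounds are linear. Giesl, Giesl and Hark [8] compute exact expected runtimes of loops with constant increments and no nondeterminism.

***Asymptotics of counter systems.*** For DAG-like VASS MDPs, the expected termination time is either linear or at least quadratic [4]. One-dimensional systems are classified in [2], and Ajdarów [1] proves a polynomiality dichotomy in general dimension. These models have control states and several guards. Their measures are termination time, transition counts and counter values, and the results concern the leading order of growth.

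***Deterministic approximations.*** In restless bandits, degeneracy of the deterministic relaxation can cause a gap of square-root order; see Yan, Wang and Ying [20]. There the relaxation is a linear program that bounds the true value from above. Here it is a nonconvex problem, and noise raises the value. The tradeoff between the price and the use of observations recalls the classification of partial-monitoring games [3], although no parameter is unknown in our setting. We are not aware of an earlier result that implies Theorem 6.1.

## 9 Conclusion

For additive loops with affine costs, the maximum expected cost is $\lambda n^2$ plus a term of order $n^{3/2}$, of order $n^{4/3}$, or at most linear. The case depends on the loss incurred by postponing a choice between two optimal plans. For rational data, both $\lambda$ and the case are computable, while quadratic costs make the leading coefficient undecidable. It remains open which exponents occur for affine costs with several guards or with control states.

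## A Proof of Lemma 5.7

We prove both claims on each face $F$ of $P$, by induction on its dimension.

*Case 1: $Q$ is nonnegative on the directions of $F$.* This case includes the vertices. If $F\cap Z=\emptyset$, the inequality on $F$ follows from compactness.

Otherwise fix $p\in F\cap Z$, and write $Q(u)=|Bu|^2$ on the directions of $F$. For $q\in F$, equation (4) gives

$$\mathcal L(q)=G(p,q)+|B(q-p)|^2,$$

and both terms are nonnegative. So $F\cap Z$ is the polytope defined within $F$ by $G(p,q)=0$ and $B(q-p)=0$. Since $\mathcal L$ is bounded on $P$, Hoffman's bound gives

$$\operatorname{dist}(q,Z)\le K\big(G(p,q)+|B(q-p)|\big)\le K\sqrt{\mathcal L(q)}.$$

*Case 2: $Q(u)<0$ for a unit direction $u$ of $F$.* The proper faces are covered by induction, so let $q$ lie in the relative interior of $F$. The line through $q$ in direction $u$ meets the relative boundary in two points $q_0,q_1$. Name them so that $q=(1-s)q_0+sq_1$ with $0<s\le\frac12$. Then

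$$\mathcal L(q)=(1-s)\mathcal L(q_0)+s\mathcal L(q_1)-s(1-s)Q(q_1-q_0)\ge\tfrac12\mathcal L(q_0)+|Q(u)|\,|q-q_0|^2.$$

Hence $q\notin Z$. By induction, we also get

$$\operatorname{dist}(q,Z)^2\le2|q-q_0|^2+K\mathcal L(q_0)\le K\mathcal L(q).\qquad∎$$

## B Proof of Proposition 6.3

***Blocks.*** For an action $a$ and $\tau\in\{1,2,4,\dots\}$, let $H_{a,\tau}$ be the sum of the $\eta_t$ over the plays of $a$ numbered $\tau+1,\dots,2\tau$. Plays that never happen contribute zero.

The blocks cover all of $H$ except the first play of each action. Those plays contribute at most $K\mathbb ET\le K\sqrt{n\Gamma}$ to $\mathbb E\langle H,W\rangle$. Since $\sum_{a,\tau}|\langle H_{a,\tau},W\rangle|\le KT^2$, we may take expectations block by block.

Fix $a$ and $\tau$. Let $A$ be the event that $a$ is played at least $\tau$ times, and let $\sigma$ be the iteration of its $\tau$-th play. By (1), $\mathbb P(A)\le\min(1,Kn^2/\tau^2)$.

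When $a$ is played, $\eta_t$ lies almost surely in the range of $\Sigma_a$. Let $U$ be the image of $H_{a,\tau}$ under the pseudoinverse of $\Sigma_a^{1/2}$. Then $H_{a,\tau}=\Sigma_a^{1/2}U$, so $|\langle H_{a,\tau},y\rangle|\le|U|\,\|y\|_a$ for all $y$.

The vector $U$ vanishes outside $A$. On $A$, conditionally on $\mathcal F_\sigma$, it is a sum of $\tau$ bounded martingale differences, indexed by the plays of $a$. Hence

$$\mathbb E(U\mid\mathcal F_\sigma)=0,\qquad \mathbb E|U|^2\le K\tau\,\mathbb P(A),\qquad \mathbb E|U|^4\le K\tau^2.\tag{7}$$

***A second continuation.*** Construct a second run as follows. On $A$, it shares the first $\sigma$ iterations with the original run, and then continues under the same scheduler with independent samples. Outside $A$, it equals the original run. The two runs have the same law. Denote the plan and the counts of the second run by $\Pi'$ and $W'$.

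By (7) and conditional independence, $\mathbb E\langle H_{a,\tau},W'\rangle=0$. With $D=\|W-W'\|_a$, we get

$$\mathbb E\langle H_{a,\tau},W\rangle\le\mathbb E(|U|D).$$

Put

$$Y=L(\Pi)+L(\Pi')+(|\Pi|-n)^2+(|\Pi'|-n)^2.$$

By (1) and (2), $\mathbb EY\le K\Gamma$. Also $D\le K(|\Pi|+|\Pi'|)\le K(n+\sqrt Y)$.

On $A$, the two plans share a stem in which $a$ has total duration $\tau$. So Lemma 5.8 applies with $\Lambda\le2Y$, and on $A$ we obtain

$$D\le K\sqrt Y+\begin{cases}Kn\,\mathbf 1[\tau^2\le KY]&\text{if the loop is not flat,}\\ K\min(n,Y/\tau)&\text{if it is rigid.}\end{cases}$$

***Summation.*** We bound the contribution of each term to $\mathbb E(|U|D)$, and sum over dyadic $\tau$.

By Cauchy–Schwarz and (7), the term $K\sqrt Y$ contributes at most $K\sqrt{\tau\Gamma}\min(1,n/\tau)$. These bounds sum to at most $K\sqrt{n\Gamma}$.

If the loop is not flat, Markov's inequality gives $\mathbb P(\tau^2\le KY)\le\min(1,K\Gamma/\tau^2)$. By Cauchy–Schwarz, the second term contributes at most $Kn\min(\sqrt\tau,\sqrt{\Gamma/\tau})$. Splitting the sum at $\tau=\sqrt\Gamma$ bounds it by $Kn\Gamma^{1/4}$.

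If the loop is rigid, we use $\min(n,Y/\tau)\le n^{1/4}(Y/\tau)^{3/4}$. By Hölder's inequality, the second term contributes at most

$$Kn^{1/4}\tau^{-3/4}(\mathbb E|U|^4)^{1/4}(\mathbb EY)^{3/4}\le Kn^{1/4}\Gamma^{3/4}\tau^{-1/4}.$$

These bounds sum to at most $Kn^{1/4}\Gamma^{3/4}$. Summing over the $m$ actions completes the proof. ∎

## C Proof of Proposition 6.4

***The scheduler.*** Put $\delta=w(\rho)-w(\rho')$ and $\bar w=w(\pi)+\frac12(w(\rho)+w(\rho'))$. The scheduler executes a phase $(b,t)$ by playing $b$ for $\lfloor nt\rfloor$ iterations.

It first executes the stem, which takes a fixed number $t_0\le Kn$ of iterations unless the loop exits earlier. It then computes

$$S=\sum_{t\le t_0}\langle\eta_t,\delta\rangle$$

from the history. Put $\chi=1$ if $S\ge0$, and $\chi=-1$ otherwise. The scheduler executes $\rho$ if $\chi=1$, and $\rho'$ if $\chi=-1$. It continues the last nonempty phase of that branch until the loop exits.

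***The played plan.*** Let $\mathcal G$ be the event that $|M_t|\le n^{3/5}$ for all $t$. By Azuma's inequality and the tail bound on $T$, the probability of its complement decays faster than every power of $n$.

The last phase has intended length at least $n^{5/8}$. So on $\mathcal G$, until that phase starts,

$$g(x_t)\ge\kappa n^{5/8}-Kn^{3/5}>g_0.$$

The loop therefore exits during the last phase. By (2), the actual length of that phase differs from its intended length by at most $K(|M_T|+1)$. In particular, it is at most twice the intended length.

Define $e$ by $W=n\bar w+\frac n2\chi\delta+e$. On $\mathcal G$, Lemma 5.3 and the preceding estimate give

$$L(\Pi)\le2n^2\mathcal L(q)+K(|M_T|+1)^2,\qquad |e|\le K(|M_T|+1).$$

Outside $\mathcal G$, we have $L(\Pi)+|e|^2\le K(T+n)^2$. By (1) and Cauchy–Schwarz, this event contributes $o(1)$ to the expectations. Therefore

$$\mathbb EL(\Pi)\le2n^2\mathcal L(q)+Kn,\qquad\mathbb E|e|^2\le Kn.\tag{8}$$

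***The gain.*** We have $\mathbb EH=0$ and $\mathbb E(\langle H,\delta\rangle\mid\mathcal F_{t_0})=S$. By Cauchy–Schwarz and (8), $|\mathbb E\langle H,e\rangle|\le Kn$. Hence

$$\mathbb E\langle H,W\rangle=\tfrac n2\,\mathbb E|S|+O(n).\tag{9}$$

Let $\tilde S$ be the value that $S$ would take if the stem were completed regardless of the guard. The two agree on $\mathcal G$ and are bounded by $Kn$, so $\mathbb E|S|=\mathbb E|\tilde S|+o(1)$.

The variable $\tilde S$ is a sum of independent, centered, uniformly bounded terms. Action $a$ occupies $m$ phases of the stem, so the variance $s^2$ of $\tilde S$ satisfies

$$s^2\ge(n\tau_a(q)-m)\,D_a(q)^2.$$

Moreover, $\mathbb E\tilde S^4\le3s^4+Ks^2$. Hölder's inequality gives $s^2\le(\mathbb E|\tilde S|)^{2/3}(\mathbb E\tilde S^4)^{1/3}$, so $\mathbb E|\tilde S|\ge\kappa s$ whenever $s\ge1$. In all cases,

$$\mathbb E|S|\ge\kappa\sqrt{n\tau_a(q)}\,D_a(q)-K.$$

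Together with (8), (9) and Lemma 6.2, this proves the proposition. ∎

## D Proof of Theorem 7.2

We reduce from the undecidable problem of whether a two-counter machine, started with zero counters, runs forever [11].

***Encoding the machine.*** Represent counter values $k_1,k_2$ by any positive multiple $y=(y_0,y_1,y_2)$ of $(1,k_1,k_2)$. An increment, a decrement and a zero test of counter $j$ correspond to the linear maps

$$y_j:=y_j+y_0,\qquad y_j:=y_j-y_0,\qquad y_j:=-y_j.$$

In each case, the operation is enabled exactly when the resulting vector is nonnegative. That vector then represents the new counter values.

Form a directed graph with a vertex for each occurrence of an operation in the machine, and with arcs given by the control flow. Add a start vertex $\ell_0$, and subdivide every arc by three new vertices. All added vertices carry the identity map. The resulting graph has no loops, parallel arcs or 2-cycles. It has a coloring $b(\ell)\in\{0,1\}$ that alternates along arcs.

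Let $A_\ell$ be one quarter of the map at $\ell$, so that $\|A_\ell y\|_1\le\frac12\|y\|_1$ in the usual 1-norm. The machine runs forever if and only if there is an infinite path $\ell_0\ell_1\cdots$ along which all the vectors

$$y^{(0)}=(\tfrac14,0,0),\qquad y^{(j+1)}=A_{\ell_j}y^{(j)}$$

are nonnegative.

***The loop.*** Let $x$ consist of a *token* $s_\ell$ for each vertex, and two *banks* $X^0,X^1\in\mathbb R^3$. Each action $a$ has an increment $\mu_a$ of $x$ and a set $I_a$ of penalized coordinates. Below, $e_0,e_1,e_2$ are the unit vectors of $\mathbb R^3$.

- $\mathrm{move}(\ell,i)$ subtracts $e_i$ from $X^{b(\ell)}$ and adds $A_\ell e_i$ to the other bank. It penalizes all tokens except $s_\ell$.
- $\mathrm{pass}(\ell,\ell')$, for an arc $\ell\to\ell'$, subtracts $1$ from $s_\ell$ and adds $\frac12$ to $s_{\ell'}$. It penalizes all other tokens and the bank $X^{b(\ell)}$.
- $\mathrm{idle}$ leaves $x$ unchanged and penalizes nothing.

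Let $x^\circ$ have $s_{\ell_0}=\frac14$ and $X^{b(\ell_0)}=y^{(0)}$, and be zero elsewhere. Then $|x^\circ|^2=\frac18$.

Add a constant variable $N$ and a counter $z$ that every action decrements. The guard is $z\ge1$, and the input is $(x,N,z)=n(x^\circ,1,1)$. With $\varphi_a(x)=\sum_{j\in I_a}x_j^2$, the cost of action $a$ is

$$c_a=-\varphi_a(x)-2N\langle x,\mu_a\rangle.$$

***The limit.*** A *control* is a measurable map $u$ from $[0,1]$ to the probability vectors over actions. Put

$$x_u(t)=x^\circ+\int_0^t\sum_au_a\mu_a,\qquad J(u)=\frac18-|x_u(1)|^2-\int_0^1\sum_au_a\,\varphi_a(x_u).$$

A sequence of $n$ actions defines a control that is constant on intervals of length $1/n$. Its cost divided by $n^3$ is a Riemann sum. Since $2\int_0^1\langle x_u,\dot x_u\rangle=|x_u(1)|^2-\frac18$, this sum equals $J(u)+O(1/n)$, uniformly over sequences.

The set of controls is weakly sequentially compact in $L^2$. Weak convergence of controls implies uniform convergence of the trajectories, and hence convergence of $J$. So $J$ attains its maximum.

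Every control is a weak limit of controls given by sequences of length $n\to\infty$. To see this, divide the $n$ steps into about $\sqrt n$ nearly equal blocks, and round the total time of each action within each block. It follows that

$$\lim_{n\to\infty}V(n)/n^3=\max_uJ(u).$$

Call $u$ *legal* if, for almost every $t$, all coordinates of $x_u(t)$ in $I_a$ vanish whenever $u_a(t)>0$. The limit equals $\frac18$ exactly when some legal control has $x_u(1)=0$. It remains to show that this happens exactly when the machine runs forever.

Given a path $\ell_0\cdots\ell_j$, let *stage* $j$ be the point at which $s_{\ell_j}=2^{-j-2}$, the bank $X^{b(\ell_j)}$ holds $y^{(j)}$, and all other coordinates are zero. Stage $0$ is $x^\circ$.

***From a computation to a control.*** Suppose the machine runs forever. From stage $j$, use each $\mathrm{move}(\ell_j,i)$ for time $y^{(j)}_i$, and then use $\mathrm{pass}(\ell_j,\ell_{j+1})$ for time $2^{-j-2}$. This is legal, and it reaches stage $j+1$ in time at most $2^{-j-1}$. So the trajectory converges to $0$ in total time at most one, and can idle afterwards.

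***From a control to a computation.*** Let $u$ be legal with $x_u(1)=0$. Suppose that it is at stage $j$ at time $t_j$, and put $\ell=\ell_j$. We show that $y^{(j)}\ge0$, and that $u$ later reaches stage $j+1$ for some successor of $\ell$. All statements about which actions are used hold up to null sets of times.

Let $\beta$ be the first time after $t_j$ at which $s_\ell=0$. On $[t_j,\beta)$, legality permits only idle, the moves at $\ell$, and the passes along arcs incident to $\ell$. Every other token is changed by at most one of these actions. So every other token is monotone on $[t_j,\beta]$, starting from zero.

Since $s_\ell$ changes, some pass is used, and some other token becomes nonzero. Among these tokens, choose $s_{\ell'}$ whose last zero $\alpha\in[t_j,\beta)$ is earliest. No pass is used on $[t_j,\alpha]$. Let $d\in\mathbb R^3_{\ge0}$ list the total use of the three moves on this interval. At time $\alpha$, the bank $X^{b(\ell)}$ holds $y^{(j)}-d$, and the other bank holds $A_\ell d$.

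On $(\alpha,\beta)$, both $s_\ell$ and $s_{\ell'}$ are nonzero. So only idle and the unique pass joining $\ell$ and $\ell'$ are permitted. Since $s_\ell$ falls to zero, this pass is $\mathrm{pass}(\ell,\ell')$, and it is used. The banks are constant on $[\alpha,\beta]$, so its legality forces $y^{(j)}-d=0$.

Thus $y^{(j)}=d\ge0$, and at time $\beta$ the trajectory is at stage $j+1$ with $\ell_{j+1}=\ell'$. This point is nonzero, so $\beta<1$. By induction we obtain an infinite path with nonnegative vectors, and the machine runs forever. ∎
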